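# From Asymptotic to Exponential Optimality for Restless Bandits with Interacting Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time restless bandits with $N$ identical finite-state arms whose transitions and rewards may depend on the empirical distribution of states and actions. For arms that do not interact, Gast, Gaujal and Yan proved that the Whittle index policy has an exponentially small optimality gap when its mean field dynamics has a non-singular uniform global attractor. Their proof needs locally affine dynamics. We show that the exponential rate does not.

For $C^1$ models with positive transition probabilities and any Lipschitz feedback policy, we prove that three properties are equivalent:

- the policy is asymptotically optimal under all small time-dependent Lipschitz perturbations of the model;
- it is exponentially optimal under all such perturbations;
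- it is an index policy near a globally attracting fixed point, with explicit stability, index and dissipativity conditions.

Here asymptotic optimality is uniform in the initial configuration, and $N$ tends to infinity before the horizon. The fixed point may be singular. We also prove that, outside a nowhere dense set of such models, a priority policy that is asymptotically optimal for the unperturbed model is exponentially optimal. This last result has no indexability, attractor or stability hypothesis.

## 1. Introduction

In a restless bandit, a controller activates a fraction $\alpha$ of $N$ Markovian arms at each time step. Whittle [22] proposed to rank the states by an index and to activate arms in that order. Weber and Weiss [21] proved that this Whittle index policy (WIP) is asymptotically optimal when its mean field dynamics has a global attractor. Verloop [20] extended the result to other priority policies.

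Gast, Gaujal and Yan [12] asked how fast an asymptotically optimal index policy becomes optimal. They found a gap of order $e^{-cN}$ when the attractor is uniform and *non-singular*, meaning that it is interior to a region where the dynamics is affine. In such a region the fluctuations cancel in expectation, so the reward of WIP is exponentially close to the value of Whittle's relaxation. The exponential bounds of [13, 14, 15] use the same mechanism. Recent work on weakly coupled MDPs also identifies local linearity as the source of gaps below $1/\sqrt N$ [16].

This argument breaks down when the arms interact, for instance through congestion, contagion or diminishing returns. The mean field approximation then typically has an error of order $1/N$ for smooth data [11], and it can have an error of order $1/\sqrt N$ for Lipschitz data. The rates that we know of in mean field control are accordingly polynomial [1, 5, 6]; see [2, 3] for the average reward criterion. The argument also breaks down at a singular fixed point, where the relaxation can be off by $1/\sqrt N$ [12].

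These are obstructions to approximating the optimal *value*, and they need not prevent a simple *policy* from being much closer to optimal. Yan, Wang and Ying [23] use this distinction to obtain a gap of $\tilde O(1/N)$ for degenerate finite-horizon bandits without interaction.

### Contributions

We work with $C^1$ models with positive transition probabilities, and we compare policies directly with the true $N$-arm optimum.

- **Robust asymptotic optimality is exponential** (Theorem 3.1). Suppose that a Lipschitz feedback policy stays asymptotically optimal under all small time-dependent perturbations. Then it is an index policy near its fixed point, and its long-run gap is at most $be^{-cN}$, uniformly over small perturbations. We give necessary and sufficient conditions for this to happen, including at singular fixed points.
- **Generically, robustness is automatic** (Theorem 3.2). Outside a nowhere dense set of models, an asymptotically optimal priority policy is exponentially optimal.
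- **WIP tolerates model errors** (Corollary 4.1). Assume the conditions of [12], with strict indexability and non-degenerate noise. Then WIP remains exponentially optimal under arbitrary interactions and time variations of Lipschitz size $\varepsilon$, for some $\varepsilon>0$ independent of $N$ and of the horizon.

The notion of asymptotic optimality used throughout is defined in Section 2.3.

The mechanism is that actions are discrete. We estimate the value function at the scale of a single arm, and deduce that every departure from the priority order near the fixed point loses reward. This is related to the action-gap phenomenon [9], except that the action gap here is only of order $1/N$.

We borrow several other ideas. Strict dissipativity comes from turnpike theory [7], and dissipativity was applied to restless bandits in [14]. Deducing stability from robustness to time-dependent perturbations is in the spirit of Franks [10]. The proof of Theorem 3.2 adapts a counting argument of Mañé [17] and a decomposition in the style of Pliss [18].

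### Organization of the paper

Section 2 describes the model. Section 3 states the main results, and Section 4 applies them to WIP. The proofs of the two theorems are in the appendices.

## 2. The restless bandit model with interactions

### 2.1. Model description

Let $d\ge2$, let $\Delta$ be the simplex on $\{1,\dots,d\}$, and let $\Delta_0=\{v\in\mathbb R^d:\sum_iv_i=0\}$. We write $|\cdot|$ for the $\ell^1$ norm.

Let $\mathcal X$ be the simplex on the pairs $(i,a)$ with $a\in\{0,1\}$. An *action* $z\in\mathcal X$ gives the fractions of arms that are in state $i$ and passive ($z_{i0}$) or active ($z_{i1}$). Put $m(z)_i=z_{i0}+z_{i1}$ and $\mathcal X_\beta=\{z\in\mathcal X:\sum_iz_{i1}=\beta\}$.

A *model* $(P,r,\alpha)$ consists of $\alpha\in(0,1)$ and of $C^1$ maps $P^a_i:\mathcal X\to\Delta$ and $r:\mathcal X\to\mathbb R$. With $N$ arms, it evolves as follows.

1. The controller observes the configuration $M_t\in\Delta$. It chooses an action $Z_t$ with $m(Z_t)=M_t$ that activates $\lfloor\alpha N\rfloor$ arms. Both $M_t$ and $Z_t$ are *lattice points*: their entries are multiples of $1/N$.
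2. It earns $r(Z_t)$ per arm.
3. The arms move independently. An arm with pair $(i,a)$ draws its next state from $P_i^a(Z_t)$.

The model is *positive* if all $P^a_{ij}(z)$ are positive. It is *classical* if $P$ is constant and $r(z)=\sum z_{ia}R_i^a$.

The expected next configuration is $F(z)=\sum_{i,a}z_{ia}P_i^a(z)$. A mean field *trajectory* is a sequence in $\mathcal X_\alpha$ with $m(z_{t+1})=F(z_t)$.

### 2.2. Feedback, priority and Whittle index policies

A *feedback policy* is a Lipschitz map $\pi$ on $\Delta\times[0,1]$ with $\pi(m,\beta)\in\mathcal X_\beta$ and $m(\pi(m,\beta))=m$. With $N$ arms and activated fraction $\beta$, it plays a feasible lattice action nearest to $\pi(M_t,\beta)$. The rounding error is $O(1/N)$. Its mean field map is
$$\phi(m)=F(\pi(m,\alpha)).$$

Let $c_k(m)=m_1+\dots+m_k$ and $c_0=0$. The *priority policy* for the order $1,\dots,d$ is given by
$$\pi^\circ(m,\beta)_{i1}=\min(c_i(m),\beta)-\min(c_{i-1}(m),\beta).$$
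It needs no rounding.

For a classical unichain arm, consider the Bellman equation with a charge $\nu$ per activation:
$$g+h_i=\max_{a}\{R_i^a-\nu a+P_i^a\cdot h\}.\tag{1}$$
We call the arm *strictly indexable* if, after relabelling, there are $\nu_1>\dots>\nu_d$ such that the advantage of $a=1$ over $a=0$ in state $i$ has the sign of $\nu_i-\nu$, for every $\nu$. WIP is then $\pi^\circ$.

### 2.3. Asymptotic, exponential and robust optimality

An *$\varepsilon$-perturbation* is a time-dependent model $(P_t,r_t,\alpha_t)_{t\ge0}$ such that $|\alpha_t-\alpha|\le\varepsilon$ and the functions $P^a_{t,i}-P_i^a$ and $r_t-r$ are $\varepsilon$-Lipschitz and bounded by $\varepsilon$. They need not be differentiable.

Let $J_N^\sigma(T,m)$ be the expected total reward per arm of a policy $\sigma$ over $T$ steps, starting from $m$. For a feedback policy $\pi$, define
$$\operatorname{gap}_N(T)=\frac1T\Big(\max_{\sigma,m}J_N^\sigma(T,m)-\min_mJ_N^\pi(T,m)\Big).$$
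The competitor $\sigma$ is arbitrary and may use the whole perturbation, including its future. The policy $\pi$ sees only the current configuration and budget.

**Definition 2.1.** The policy $\pi$ is *asymptotically optimal* if
$$\lim_{T\to\infty}\limsup_{N\to\infty}\operatorname{gap}_N(T)=0.$$
It is *exponentially optimal* if there are $b,c>0$ such that
$$\operatorname{gap}_N(T)\le b/T+be^{-cN}\qquad\text{for all }N,T.$$
Either property holds *robustly* if, for some $\varepsilon>0$, it holds for every $\varepsilon$-perturbation. In the exponential case we require common constants $b,c$.

Exponential optimality bounds the usual long-run optimality gap by $be^{-cN}$. Asymptotic optimality says that, in the mean field limit, $\pi$ earns from every initial configuration the best long-run reward available from any initial configuration.

## 3. Main results

### 3.1. Costates and indices at a fixed point

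On the zone $\{c_{s-1}(m)\le\beta\le c_s(m)\}$, the map $\pi^\circ(\cdot,\beta)$ is affine. Its linear part $\Pi_s$ acts on the basis $f_k=e_k-e_{k+1}$ of $\Delta_0$ by
$$\Pi_sf_k=e_{k,1}-e_{k+1,1}\quad(k<s),\qquad \Pi_sf_k=e_{k,0}-e_{k+1,0}\quad(k\ge s).$$

Let $m^*$ be a fixed point of $\phi$ with positive entries. Put
$$z^*=\pi(m^*,\alpha),\qquad g^*=r(z^*),\qquad S^*=\{s:c_{s-1}(m^*)\le\alpha\le c_s(m^*)\}.$$
The set $S^*$ has one or two elements. As in [12], $m^*$ is *singular* if it has two.

A *costate* is a linear form $p$ on $\Delta_0$. For a direction $\zeta$ tangent to $\mathcal X$, let
$$\mathcal H(\zeta,p)=Dr(z^*)\zeta+p\big(DF(z^*)\zeta\big).$$
We define the linearized dynamics, the costate recursion and the indices by
$$K_s=DF(z^*)\Pi_s,\qquad \Psi_sp=\mathcal H(\Pi_s\,\cdot\,,p),\qquad I_i(p)=\mathcal H(e_{i1}-e_{i0},p).$$
These indices include the effect of an arm on the other arms. We use four conditions.

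- **(C1)** All orbits of $\phi$ converge to a fixed point $m^*$ with positive entries. After relabelling the states, $\pi=\pi^\circ$ near $(m^*,\alpha)$.
- **(C2)** For some norm $\|\cdot\|$ on $\Delta_0$ and some $\lambda<1$, we have $\|K_s\|\le\lambda$ for all $s\in S^*$.
- **(C3)** There is a non-empty compact convex set $\Lambda$ of costates with $\Psi_s\Lambda\subset\Lambda$ for all $s\in S^*$. On $\Lambda$, we have $I_i>I_j$ whenever $i<j$ and $i\le s\le j$ for some $s\in S^*$.
- **(C4)** For some Lipschitz function $u$ and some $\kappa>0$,
$$r(z)+\kappa|z-z^*|+u(F(z))-u(m(z))\le g^*\qquad\text{for all }z\in\mathcal X_\alpha.$$

At a non-singular point, (C2) says that $K_s$ has spectral radius less than one, and (C3) follows from the other conditions (Lemma A.2).

We say that the noise is *non-degenerate* if the following graph on the states is connected: $j$ and $k$ are adjacent when $z^*_{ia}P^a_{ij}(z^*)P^a_{ik}(z^*)>0$ for some $(i,a)$. This always holds in a positive model.

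### 3.2. The equivalence theorem

**Theorem 3.1.** *For a positive model and a feedback policy $\pi$, the following are equivalent.*

*(a) $\pi$ is robustly asymptotically optimal.*

*(b) $\pi$ is robustly exponentially optimal.*

*(c) Conditions (C1)–(C4) hold.*

*For the implication (c)$\Rightarrow$(b), non-degenerate noise can replace positivity.*

*Sketch of proof.* That (b) implies (a) is immediate.

For (c)$\Rightarrow$(b), we run the value recursion of $\pi$ near $m^*$ and show that its discrete gradient stays close to $\Lambda$. By (C3), the action of $\pi$ is then exactly the best one locally. By (C4), distant excursions do not pay. The only remaining loss comes from exponentially rare fluctuations. The details are in Appendix B.

For (a)$\Rightarrow$(c), we turn pairs of approximate trajectories into exact trajectories of one perturbed model. The details are in Appendix C. ∎

**Remark (Optimal policies).** Inequality (9) in Appendix B gives more. Under (c), an optimal policy for horizon $T$ disagrees with $\pi$ at $O(N+NTe^{-cN})$ time steps in expectation. In the long run, the two agree except for an exponentially small fraction of the time.

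### 3.3. Generic models

Fix $d$, $\alpha$ and a priority order. Let $\mathcal M$ be the space of positive models $(P,r)$ with the $C^1$ topology.

**Theorem 3.2.** *There is an open dense subset of $\mathcal M$ on which the following holds: if $\pi^\circ$ is asymptotically optimal, then it is robustly exponentially optimal.*

There are finitely many orders, so one open dense set works for all of them.

*Sketch of proof.* For generic rewards, asymptotic optimality forces $\phi$ to have a single invariant measure, carried by a fixed point. If this point were unstable, a small perturbation would create a second periodic orbit, and we show that this is impossible. It remains to construct the function $u$ of (C4). The details are in Appendix D. ∎

**Remark (Scope).** For a time-independent model, $T\operatorname{gap}_N(T)$ is subadditive in $T$. Our asymptotic optimality therefore implies the steady-state notion in which $T\to\infty$ first. We do not prove that the steady-state notion suffices in either theorem. Also, classical models form a nowhere dense subset of $\mathcal M$, so Theorem 3.2 makes no genericity claim about them. Theorem 3.1 does apply to them.

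## 4. Illustration: the Whittle index policy

**Corollary 4.1.** *Let $P$ be constant and unichain under every policy, and let $r$ be concave and $C^1$, for example linear. Suppose that the orbits of $\phi$ under $\pi^\circ$ converge uniformly to $m^*$ and that the noise is non-degenerate. Suppose also that the arm with rewards $R=\nabla r(z^*)$ is strictly indexable, with WIP equal to $\pi^\circ$.*

*(i) If $m^*$ is non-singular, WIP is robustly exponentially optimal.*

*(ii) If $m^*$ is singular and $P$ is positive, WIP is robustly exponentially optimal if and only if (C2) and (C3) hold.*

*Proof.* Non-degenerate noise makes all entries of $m^*=F(z^*)$ positive, so (C1) holds.

We first check that (C2) implies (C4). Fix $s\in S^*$, and let
$$\operatorname{mis}(z)=\sum_{i<s}z_{i0}+\sum_{i>s}z_{i1}.\tag{2}$$
Let $(g,h)$ solve (1) with $\nu=\nu_s$. By strict indexability, there is $\gamma>0$ such that
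$$R\cdot z+h\cdot(F(z)-m(z))+\gamma\operatorname{mis}(z)\le g+\nu_s\alpha\qquad(z\in\mathcal X_\alpha),$$
with equality at $z^*$. Concavity then gives
$$r(z)+h\cdot(F(z)-m(z))+\gamma\operatorname{mis}(z)\le g^*.$$
Adding a multiple of inequality (4) of Lemma A.2 yields (C4). Part (ii) now follows from Theorem 3.1.

For (i), continuity and uniform convergence imply that orbits starting close enough to $m^*$ never leave its zone. Hence $K_s^t\to0$, which is (C2). Lemma A.2 gives (C3), and Theorem 3.1 applies. ∎

**Remark (The mean field value cannot certify this).** Take a positive classical model satisfying (i), and replace $r$ by $r-\varepsilon|m(z)-m^*|$ with $\varepsilon$ small. The mean field value is still $g^*$. Given the past, each coordinate of $M_t$ is an average of $N$ independent Bernoulli variables with variances bounded below. Every policy therefore earns at most $g^*-c\varepsilon/\sqrt N$ in the long run. WIP is nevertheless within $be^{-cN}$ of the optimum.

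**Remark (Random environments).** Markov-modulated bandits [8] are listed as future work in [12]. Suppose that an exogenous process moves the transitions, rewards and budget within an $\varepsilon$-perturbation. Conditioning on its path shows that Corollary 4.1 still applies. This holds at any speed of modulation, even against a controller who knows the path in advance.

**Remark (Both outcomes occur at singular points).** The two-state example of [12] has $P^a_{ij}=1/2$, $R^1=(1,0)$, $R^0=0$ and $\alpha=1/2$. Its relaxation gap is of order $1/\sqrt N$. However, $K_1=K_2=0$ and $I_1-I_2=1$, so WIP is robustly exponentially optimal.

Now take the three-state example of [12, Appendix E.1] at its singular budget $\alpha\approx0.4$, where $S^*=\{1,2\}$. In the coordinates $q_k=p(f_k)$, to three decimals,
$$\Psi_1q=(-0.105q_1-0.266q_2,\ -0.253q_1-0.024q_2),\qquad\Psi_20=(0.769,\,0),$$
$$I_2-I_3=0.055+0.728q_1+0.381q_2.$$
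Any non-empty compact invariant set contains $0=\lim_n\Psi_1^nq$, and hence contains $\Psi_1\Psi_20$. At this point $I_2-I_3\approx-0.078$. So (C3) fails, and WIP is not even robustly asymptotically optimal.

## 5. Conclusion and future work

Exponential optimality requires neither affine dynamics nor an accurate relaxation. For positive $C^1$ models it follows from robust asymptotic optimality, which in turn forces a local index structure. For priority policies in generic such models, it follows from asymptotic optimality alone.

Our constants are not explicit, and we have treated only synchronous arms. It would be useful to obtain quantitative bounds, to cover continuous time, and to decide whether Theorem 3.2 holds under steady-state asymptotic optimality.

## Appendix A. Preliminary lemmas

The constants $C,c>0$ may change from line to line. They never depend on $N$, $T$ or the perturbation. A *chain* is any sequence $(z_t)$ in $\mathcal X_\alpha$. Its *jumps* are $w_t=m(z_{t+1})-F(z_t)$.

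We often use the following *tracking* property. Given $z\in\mathcal X_\beta$, $m'\in\Delta$ and $\beta'\in[0,1]$, there is $z'\in\mathcal X_{\beta'}$ with
$$m(z')=m',\qquad|z'-z|\le C\big(|m'-m(z)|+|\beta'-\beta|\big).\tag{3}$$
To obtain it, first move mass between states to correct the configuration. Then switch mass between the two actions to correct the budget.

**Lemma A.1.** *Suppose that every finite chain satisfies $\sum f(z_t)\le C+L\sum|w_t|$. Then some $L$-Lipschitz $u$ satisfies $f(z)+u(F(z))\le u(m(z))$ on $\mathcal X_\alpha$.*

*Proof.* Let $u(m)$ be the supremum over finite chains of
$$\sum f(z_t)-L|m(z_0)-m|-L\sum|w_t|,$$
where the empty chain has value $0$. This function is finite and $L$-Lipschitz. Putting $z$ in front of a chain proves the inequality. ∎

Now assume (C1) and (C2), and fix $\lambda_0\in(\lambda,1)$. Integrating along segments shows that $\phi$ is a $\lambda_0$-contraction on a small $\|\cdot\|$-ball around $m^*$. By compactness, some iterate of $\phi$ maps all of $\Delta$ into this ball. Thus $\phi^t\to m^*$ uniformly and $\operatorname{Lip}(\phi^t)\le C\lambda_0^t$. In particular, the functions
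$$h(m)=\sum_{t\ge0}\big[r(\pi(\phi^t(m),\alpha))-g^*\big],\qquad\mathcal L(m)=\sum_{t\ge0}|\phi^t(m)-m^*|$$
are Lipschitz.

**Lemma A.2.** *Assume (C1) and (C2), and let $s\in S^*$.*

*(i) If $m^*$ is non-singular, then $h$ is differentiable at $m^*$, and (C4) implies (C3).*

*(ii) If $\pi=\pi^\circ$, there are $C_1,C_2>0$ such that*
$$|z-z^*|+C_1\big[\mathcal L(F(z))-\mathcal L(m(z))\big]\le C_2\operatorname{mis}(z)\qquad(z\in\mathcal X_\alpha).\tag{4}$$

*Proof.* (i) The terms defining $h$ are differentiable at $m^*$ and have summable Lipschitz constants. So $p^*=Dh(m^*)$ exists. Differentiating $h=r\circ\pi-g^*+h\circ\phi$ gives $\Psi_sp^*=p^*$.

Define the *swap*
$$\zeta_{ij}=(e_{j1}-e_{j0})-(e_{i1}-e_{i0}).$$
If $i<j$ and $i\le s\le j$, then $z^*+\tau\zeta_{ij}$ is feasible for small $\tau>0$. Play this action and then follow $\pi$. Summing (C4) along the resulting trajectory gives
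$$\tau\big(I_j(p^*)-I_i(p^*)\big)+4\kappa\tau\le o(\tau).$$
Hence $\Lambda=\{p^*\}$ satisfies (C3).

(ii) Let $m=m(z)$ and $z^\circ=\pi^\circ(m,\alpha)$. The action $z^\circ$ minimizes $\operatorname{mis}$ among the actions in $\mathcal X_\alpha$ with configuration $m$. Therefore
$$\sum_{i\ne s}|z_{i1}-z^\circ_{i1}|\le\operatorname{mis}(z)+\operatorname{mis}(z^\circ)\le2\operatorname{mis}(z).$$
The budget determines the remaining coordinate, so $|z-z^\circ|\le8\operatorname{mis}(z)$. Now combine the inequalities
$$\mathcal L(F(z))\le\mathcal L(m)-|m-m^*|+C|z-z^\circ|,\qquad|z-z^*|\le|z-z^\circ|+C|m-m^*|.\qquad∎$$

## Appendix B. Proof of Theorem 3.1: (c) implies (b)

Assume (C1)–(C4) and non-degenerate noise. Fix a horizon $T$ and an $\varepsilon$-perturbation, with mean maps $F_t$. We may take $N$ large, since small $N$ is covered by increasing $b$. In this appendix $\alpha_t$ denotes the rounded budget, so that $|\alpha_t-\alpha|\le\varepsilon+1/N$.

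For a function $V$ on the affine hull of $\Delta$, define the costate $\nabla_NV(m)$ by
$$\nabla_NV(m)(f_k)=N\big[V(m+f_k/N)-V(m)\big].$$
We write $\mathbb E_z$ for the expectation over the next configuration $M$ when $z$ is played at time $t$. Let $\omega$ be a modulus of continuity of $Dr$ and $DF$.

### B.1. Changing one or two arms

**Lemma B.1.** *Let $V$ be $L$-Lipschitz and $Q(z)=r_t(z)+\mathbb E_zV(M)$. Let $z$ and $z'=z+\zeta/N$ be lattice points of $\mathcal X$ with $|\zeta|\le4$. If $|z-z^*|$ and $\varepsilon$ are small, then, with $p=\mathbb E_z\nabla_NV(M)$,*
$$\big|N[Q(z')-Q(z)]-\mathcal H(\zeta,p)\big|\le C(1+L)\big(\varepsilon+N^{-1/2}+\omega(|z-z^*|+4/N)\big).\tag{5}$$

*Proof.* We use Lindeberg's replacement method. Label the arms so that all but at most two have the same pair under $z$ and $z'$. Let $q_n$ and $q'_n$ be the two transition laws of arm $n$. Then
$$\sum_n|q_n'-q_n|\le C,\qquad\sum_n(q_n'-q_n)=N[F_t(z')-F_t(z)].$$

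Call $X$ a *hybrid sum* if it is a sum of independent basis vectors over all arms but one, where arm $n$ has law $q_n$ or $q'_n$. We claim that
$$d_{\rm TV}(X+e_j,X+e_k)\le C/\sqrt N\qquad\text{for all }j,k.\tag{6}$$
By connectivity, it suffices to treat adjacent $j,k$. For some fixed $\gamma>0$, at least $\gamma N-3$ summands give mass at least $\gamma$ to both $j$ and $k$. Generate each of these by tossing a coin with success probability $2\gamma$ and, on success, choosing uniformly between $e_j$ and $e_k$.

Condition on the coins and on all the other choices. If there are $l$ successes, $X$ is a constant plus $\mathrm{Bin}(l,\frac12)(e_j-e_k)$. A unit shift changes this binomial law by at most $(l+1)^{-1/2}$ in total variation. Averaging over $l$ proves (6).

Changing the law of arm $n$ from $q_n$ to $q_n'$ changes the expectation of a function $G$ of the total count by
$$\sum_{k<d}c_k(q_n'-q_n)\,\mathbb E\big[G(X+e_k)-G(X+e_{k+1})\big],\tag{7}$$
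where $X$ is the sum over the other arms. Applying (6) and (7) to indicator functions shows that, for every hybrid sum, $X+e_{k+1}$ is within $C/\sqrt N$ of $NM$ in total variation.

Now apply (7) with $G(x)=NV(x/N)$, one arm after another. Each expectation in (7) equals $p(f_k)+O(L/\sqrt N)$. Hence
$$N\big[\mathbb E_{z'}V(M)-\mathbb E_zV(M)\big]=p\big(N[F_t(z')-F_t(z)]\big)+O(L/\sqrt N).$$
Finally, $N[F_t(z')-F_t(z)]=DF(z^*)\zeta+O(\varepsilon+\omega(|z-z^*|+4/N))$, and the same estimate holds for $r_t$. ∎

### B.2. A local value function

Write $\mathcal B(R)$ for the $\|\cdot\|$-ball of radius $R$ around $m^*$. Put $\operatorname{dist}_t(z)=|z-\pi(m(z),\alpha_t)|$.

**Lemma B.2.** *There are $L,R,R_0,\gamma>0$ such that the following holds for small $\varepsilon$ and large $N$. There exist $L$-Lipschitz functions $V_0,\dots,V_T$ vanishing at $m^*$, and numbers $g_t=g^*+O(\varepsilon+N^{-1/2})$, such that*
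$$A_t(z):=r_t(z)+\mathbb E_zV_{t+1}(M)-V_t(m(z))-g_t$$
*satisfies:*

*(i) $A_t(\pi(m,\alpha_t))=0$ for all lattice points $m\in\mathcal B(R)$;*

*(ii) $A_t(z)\le-\frac\gamma4\operatorname{dist}_t(z)$ for all lattice points $z\in\mathcal X_{\alpha_t}$ with $|z-z^*|\le R_0$.*

*Proof.* Let $\Lambda^\eta$ be the closed $\eta$-neighbourhood of $\Lambda$ in the norm dual to $\|\cdot\|$. Each $\Psi_s$ with $s\in S^*$ is a $\lambda$-contraction in this norm. Choose $\eta\in(0,1)$ and $\gamma>0$ so that the inequalities of (C3) hold with margin $2\gamma$ on $\Lambda^{2\eta}$. Put
$$L=d\max\{|p(f_k)|:p\in\Lambda^1,\ k<d\}.$$
Fix $\lambda_0<\lambda_1<\lambda_2<1$. We choose $R$ small, then $R_0$, and then $\varepsilon$ and $1/N$.

We construct $V_t$ backwards in time, maintaining the property
$$\nabla_NV_t(m)\in\Lambda^\eta\quad\text{for all lattice points }m\in\mathcal B(\lambda_2R).$$
Start with $V_T(m)=p_0(m-m^*)$ for some $p_0\in\Lambda$.

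Suppose that $V_{t+1}$ has been constructed, and let $Q(z)=r_t(z)+\mathbb E_zV_{t+1}(M)$. By Hoeffding's inequality and the convexity of $\Lambda^\eta$,
$$F_t(z)\in\mathcal B(\lambda_1R)\ \Longrightarrow\ \mathbb E_z\nabla_NV_{t+1}(M)\in\Lambda^{\eta+Ce^{-cN}}.\tag{8}$$

Set $W(m)=Q(\pi^\circ(m,\alpha_t))$. Let $m$ be a lattice point within $O(1/N)$ of $\mathcal B(R)$. Then $z=\pi^\circ(m,\alpha_t)$ satisfies the premise of (8), and $s=\min\{k:c_k(m)\ge\alpha_t\}$ belongs to $S^*$. Since $c_k(m)$ and $\alpha_t$ are multiples of $1/N$, we have exactly
$$\pi^\circ(m+f_k/N,\alpha_t)=z+\Pi_sf_k/N,$$
even on the boundary of a zone.

By Lemma B.1, $\nabla_NW(m)$ equals $\Psi_sp$ up to the error in (5), where $p$ is the expectation in (8). The point $\Psi_sp$ is within $\lambda\eta+Ce^{-cN}$ of $\Lambda$. Our choice of constants makes the error less than $(1-\lambda)\eta/2$. Therefore $\nabla_NW(m)\in\Lambda^\eta$.

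Two lattice points $m,m'\in\mathcal B(R)$ are joined by a path of at most $Nd|m-m'|$ steps $\pm f_k/N$ that stays within $O(1/N)$ of the segment $[m,m']$. To build it, round down the coordinates $c_k$ along the segment and change them one at a time. Hence $W$ is $L$-Lipschitz on the lattice points of $\mathcal B(R)$.

Extend this restriction of $W$ to an $L$-Lipschitz function on the affine hull of $\Delta$. Let $g_t$ be its value at $m^*$, and subtract $g_t$ to obtain $V_t$. This completes the induction and proves (i). Evaluating $W$ at a lattice point nearest to $m^*$ gives the estimate on $g_t$.

For (ii), let $m=m(z)$ and define $s$ as above. We can transform $z$ into $\pi^\circ(m,\alpha_t)$ by $N\operatorname{dist}_t(z)/4$ exchanges. Each activates an arm in a state $i\le s$ and deactivates an arm in a different state $j\ge s$. If $R_0$ is small, all intermediate actions satisfy the premise of (8). By (5), each exchange increases $Q$ by at least $\gamma/N$. Together with (i), this proves (ii). ∎

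### B.3. Excursions

For any policy $\sigma$, telescoping gives
$$J_N^\sigma(T,m)=\sum_{t<T}g_t+\mathbb E\sum_{t<T}A_t(Z_t)+O(1).$$
We bound the sum of the $A_t(Z_t)$ path by path.

Normalize $u(m^*)=0$. Put $U_t=V_t-u$, $\ d_t=|Z_t-z^*|$ and $\xi_t=|M_{t+1}-F_t(Z_t)|$. Condition (C4), with (3) to correct the budget, gives
$$A_t(Z_t)\le-\kappa d_t+U_{t+1}(M_{t+1})-U_t(M_t)+C(\varepsilon+N^{-1/2}+\xi_t).$$

Choose $\rho$ small compared with $R_0$, and then $\delta$ small compared with $\rho$. Require $\varepsilon,N^{-1/2}\le\delta$, and let $\chi_t=\mathbf 1\{\xi_t>\delta\}$. By Hoeffding's inequality, $\mathbb E\chi_t\le Ce^{-cN}$ under every policy.

Consider a maximal interval $[t_1,t_2)$ on which $d_t>\rho$, and suppose that it contains a time with $d_t>R_0$. On this interval the error term above is at most $\kappa d_t/4+C\chi_t$.

If $t_2<T$, then $|M_{t_2}-m^*|\le\rho$. If $t_1>0$, then $|M_{t_1}-m^*|\le C(\rho+\chi_{t_1-1})$. The two boundary terms of the telescoping sum thus contribute at most $\kappa R_0/4+C\chi_{t_1-1}$. Since $\sum d_t>R_0$ on the interval,
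$$\sum_{t_1\le t<t_2}A_t(Z_t)\le-\frac\kappa2\sum_{t_1\le t<t_2}d_t+C\sum_{t_1-1\le t<t_2}\chi_t.$$
For the at most two intervals with $t_1=0$ or $t_2=T$, the same bound holds with an extra constant and $\chi_{-1}=0$.

On all these intervals, $\operatorname{dist}_t(Z_t)\le Cd_t$. At every other time, $d_t\le R_0$ and Lemma B.2(ii) applies. Hence, for some $\kappa'>0$,
$$\mathbb E\sum_{t<T}A_t(Z_t)\le-\kappa'\,\mathbb E\sum_{t<T}\operatorname{dist}_t(Z_t)+C+CTe^{-cN}.$$

### B.4. Conclusion of the proof

Choose $t_0$ with $\phi^{t_0}(\Delta)\subset\mathcal B(R/2)$. If $\delta$ is small enough, Lipschitz continuity shows that, under $\pi$, we have $M_t\in\mathcal B(R)$ whenever $t\ge t_0$ and $\chi_{t-t_0}=\dots=\chi_{t-1}=0$. In that case $A_t(Z_t)=0$. The $A_t$ are uniformly bounded, so under $\pi$,
$$\mathbb E\sum_{t<T}A_t(Z_t)\ge-C-CTe^{-cN}.$$
For all $\sigma$, $m$ and $m'$, we conclude that
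$$J_N^\sigma(T,m)+\kappa'\,\mathbb E^\sigma\sum_{t<T}\operatorname{dist}_t(Z_t)\le J_N^\pi(T,m')+b+bTe^{-cN}.\tag{9}$$
This proves (b). It also proves the remark after Theorem 3.1, because $\operatorname{dist}_t(Z_t)\ge1/N$ whenever $Z_t$ is not the action played by $\pi$. ∎

## Appendix C. Proof of Theorem 3.1: (a) implies (c)

### C.1. Comparing two approximate trajectories

Let $\Gamma_T$ be the mean field analogue of the gap. It is the largest average reward of a trajectory of length $T$, minus the smallest average reward of such a trajectory that follows $\pi$. For any model or perturbation,
$$\Gamma_T\le\limsup_{N\to\infty}\operatorname{gap}_N(T).\tag{10}$$
Indeed, over a fixed horizon the $N$-arm system under $\pi$ converges to its mean field trajectory. By (3) and the law of large numbers, any other trajectory $(z'_t)$ is approached by playing the feasible action nearest to $z'_t$.

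Assume now that the model is positive and that (a) holds.

**Lemma C.1.** *There is $\eta>0$ with the following property. Let $|\alpha_t-\alpha|\le\eta$, $\ z_t=\pi(m_t,\alpha_t)$ and $z_t'\in\mathcal X_{\alpha_t}$. Suppose that the jumps of these two sequences satisfy $|w_t|\le\eta$ and $|w'_t-w_t|\le\eta|z_t'-z_t|$. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big[r(z_t')-r(z_t)+\eta|z_t'-z_t|\big]\le0.$$

*Proof.* Set $r_t(z)=r(z)+\eta|z-z_t|$. To every row $P_i^a(z)$, add the vector
$$w_t+(w_t'-w_t)\frac{|z-z_t|}{|z_t'-z_t|},$$
omitting the second term if $z_t'=z_t$. For small $\eta$, positivity makes this a valid $3\eta$-perturbation. Both sequences are trajectories of it, and the first follows $\pi$. Apply (a) and (10). ∎

If both sequences follow $\pi$ and also $|w'_t|\le\eta$, we can exchange their roles and add the two inequalities. This gives
$$\frac1T\sum_{t<T}|z'_t-z_t|\to0.\tag{11}$$

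By Brouwer's theorem, $\phi$ has a fixed point $m^*$. Its entries are positive. By (11), every orbit of $\phi$ comes arbitrarily close to $m^*$.

### C.2. Contraction

Call $(m,\beta)$ *regular* if $\pi(\cdot,\beta)$ is differentiable at $m$. For each $\beta$, almost every $m$ is regular, by Rademacher's theorem. Let $\mathcal J$ be the compact set of limits of $D_m\pi(m,\beta)$ along regular points tending to $(m^*,\alpha)$. Put $\mathcal K=\{DF(z^*)\Pi:\Pi\in\mathcal J\}$.

We use two facts about the joint spectral radius of a bounded set of matrices.

- It is the supremum, over $n$ and over products of $n$ of the matrices, of the $n$th root of the spectral radius of the product [4].
- If it is less than one, the matrices have norm at most some $\lambda<1$ in a common operator norm [19].

Suppose that the joint spectral radius of $\mathcal K$ is at least one. Let $G$ bound the Lipschitz constants of the maps $\phi_\beta=F\circ\pi(\cdot,\beta)$, and put $\eta'=\eta/(4G+4)$.

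By the first fact and the continuity of eigenvalues, there is a periodic sequence of regular points $(m_t,\alpha_t)$ near $(m^*,\alpha)$, of some period $n$, with two properties. Its jumps are at most $\eta/2$. Moreover, with $B_t=D\phi_{\alpha_t}(m_t)$, the product $B_{n-1}\cdots B_0$ has an eigenvalue of modulus $\theta^n$, where $(1+\eta')\theta\ge1$.

Let $\psi$ be a corresponding complex left eigenvector, and put
$$\ell_t(x)=\theta^{t-n}|\psi B_{n-1}\cdots B_tx|\qquad(0\le t\le n).$$
Then $\ell_0=\ell_n$. Extending periodically gives non-zero seminorms with $\ell_{t+1}(B_tx)=\theta\ell_t(x)$.

There is $c>0$ such that, for all $t$ and $y$, some unit vector $e\in\Delta_0$ satisfies $\ell_t(y+\tau e)\ge\ell_t(y)+c\tau$ for every $\tau\ge0$. Indeed, fix a complement of $\ker\ell_t$ and take $e$ in it, parallel to the projection of $y$.

Starting from a small $x_0$ with $\ell_0(x_0)>0$, define $m_t'=m_t+x_t$ by
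$$x_{t+1}=(1+\eta')y_t+\eta'|x_t|e_t,\qquad y_t=\phi_{\alpha_t}(m'_t)-\phi_{\alpha_t}(m_t),$$
where $e_t$ is such a vector for $\ell_{t+1}$ and $y_t$. Then $|w_t'-w_t|\le\eta|x_t|/4$, and $m'_t$ stays in $\Delta$ by positivity. So (11) applies to $z_t'=\pi(m_t',\alpha_t)$. On the other hand,
$$\ell_{t+1}(x_{t+1})\ge(1+\eta')\ell_{t+1}(y_t)+c\eta'|x_t|.$$
Since $y_t=B_tx_t+o(|x_t|)$, there is $\rho>0$ such that the right side is at least $\ell_t(x_t)$ when $|x_t|\le\rho$. When $|x_t|>\rho$, it is at least $c\eta'\rho$. Thus $|x_t|$ is bounded away from zero, which contradicts (11).

The joint spectral radius is therefore less than one, and the second fact provides a norm $\|\cdot\|$. For some $\lambda_0<1$, all $\phi_\beta$ with $\beta$ near $\alpha$ are $\lambda_0$-contractions on a fixed ball around $m^*$. Every orbit of $\phi$ enters this ball, and so converges to $m^*$.

### C.3. The policy is locally an index policy

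For $\Pi\in\mathcal J$, the map $\Psi_\Pi p=\mathcal H(\Pi\,\cdot\,,p)$ is a contraction. Let $\Lambda$ be the closed convex hull of all limits
$$p=\lim_{n\to\infty}\Psi_{\Pi^1}\cdots\Psi_{\Pi^n}0,\qquad\Pi^1,\Pi^2,\ldots\in\mathcal J.\tag{12}$$
It is compact and invariant under every $\Psi_\Pi$.

Let $z_0=\pi(m_0,\alpha_0)$, with $(m_0,\alpha_0)$ in a small fixed neighbourhood of $(m^*,\alpha)$. We claim that
$$i\neq j,\quad(z_0)_{i1}>0,\quad(z_0)_{j0}>0\quad\Longrightarrow\quad I_i\ge I_j+\eta\ \text{ on }\Lambda.\tag{13}$$

It suffices to treat $p$ of the form (12). Fix $n$. For $1\le t\le n$, choose regular points $(m_t,\alpha_t)$ near $(m^*,\alpha)$ at which $D_m\pi$ is close to $\Pi^t$. Repeat $(m_t,\alpha_t)_{0\le t\le n}$ periodically to obtain the first sequence of Lemma C.1.

The second sequence has the same initial configuration and the same jumps. It follows $\pi$, except that it adds $\tau\zeta_{ij}$ to the action at the start of every period. By contraction, the two configurations always differ by $O(\tau)$, and they differ by $O(\lambda_0^n\tau)$ at the start of a period. The constants here do not depend on $n$. In particular, the swap is feasible for small $\tau$.

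In each period, $\sum|z_t'-z_t|\ge4\tau-O(\lambda_0^n\tau)$. By linearization, the difference of the rewards over a period is
$$\tau\big[Dr(z_0)\zeta_{ij}+\tilde p\,(DF(z_0)\zeta_{ij})\big]+O(\lambda_0^n\tau)+o(\tau).$$
Here $\tilde p$ is the composition $\Psi_{\Pi^1}\cdots\Psi_{\Pi^n}0$ computed with the derivatives at the chosen regular points.

Apply Lemma C.1 and let $\tau\to0$. Then let the regular points tend to $(m^*,\alpha)$, with derivatives tending to the $\Pi^t$. Finally let $n\to\infty$. We obtain
$$Dr(z_0)\zeta_{ij}+p(DF(z_0)\zeta_{ij})\le-4\eta.$$
Since $\Lambda$ is bounded, replacing $z_0$ by $z^*$ changes the left side by at most $3\eta$ if the neighbourhood is small. This proves (13).

Fix $p_0\in\Lambda$, and label the states so that $I_1(p_0)\ge\dots\ge I_d(p_0)$. By (13), $\pi$ never activates mass in one state while leaving mass in an earlier state passive. Thus $\pi=\pi^\circ$ near $(m^*,\alpha)$, which completes (C1).

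For any labelling with this property, each zone $s\in S^*$ has interior points arbitrarily close to $(m^*,\alpha)$. So $\Pi_s\in\mathcal J$, which gives (C2) and the invariance of $\Lambda$. At such interior points, $z_{i1}>0$ for $i\le s$ and $z_{j0}>0$ for $j\ge s$. Hence (13) gives (C3).

### C.4. Dissipativity

Put $f(z)=r(z)-g^*+\eta|z-z^*|$. Let $(z_t')$ be a periodic chain with jumps $|w_t|\le\eta_1$, where $\eta_1\le\eta$ is small. Define $m_0=m^*$ and $m_{t+1}=\phi(m_t)+w_t$.

This sequence stays in the contraction ball, and the time average of $|m_t-m^*|$ is at most $C$ times that of $|w_t|$. Lemma C.1 therefore gives, over one period,
$$\sum f(z'_t)\le C\sum|w_t|.\tag{14}$$

Next consider a finite chain with jumps at most $\eta_1/2$. Partition $\Delta$ into finitely many cells of diameter at most $\eta_1/2$. Find the last step whose configuration lies in the same cell as the initial one. The steps before it can be closed into a periodic chain, to which (14) applies.

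Remove these steps together with that last step, and repeat on the remainder. Each round uses a new cell, so the number of rounds is bounded. Hence $\sum f\le C'+C\sum|w_t|$.

Finally, cut an arbitrary finite chain at its jumps larger than $\eta_1/2$. This gives
$$\sum f\le C'+(C+2C'/\eta_1)\sum|w_t|.$$
Lemma A.1 now yields (C4). ∎

## Appendix D. Proof of Theorem 3.2

In this appendix the model is positive, and we write $\pi(m)=\pi^\circ(m,\alpha)$. For $v:\Delta\to\Delta_0$, adding $v(m(z))$ to every row of $P$ replaces $\phi$ by $\phi+v$.

### D.1. A closing lemma

**Lemma D.1.** *Let $m^*$ be a non-singular fixed point, and suppose that $\delta_{m^*}$ is the only invariant probability measure of $\phi$. Suppose that $K=D\phi(m^*)$ is invertible, has no eigenvalue of modulus one, and has spectral radius greater than one. Then there are maps $v$ of arbitrarily small $C^1$ norm such that $\phi+v$ has two distinct periodic orbits.*

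*Proof.* Take $m^*$ as the origin. Write $x=x^s+x^u$ for the decomposition into the stable and unstable spaces of $K$. Choose a norm with $\|x\|=\|x^s\|+\|x^u\|$ such that, for some $\lambda<1$,
$$\|Kx^s\|\le\lambda\|x^s\|,\qquad\|K^{-1}x^u\|\le\lambda\|x^u\|.$$
Let $G\ge2$ bound $\operatorname{Lip}(\phi)$, $2\|K\|$ and $2\|K^{-1}\|$. Put $\gamma=\min\{(1-\lambda)/2,1/G\}$ and $\ell(x)=\|x^u\|-\|x^s\|$.

Call a sequence *nearly linear* if $\|x_{t+1}-Kx_t\|\le\gamma\|x_t\|$ at every step. Consecutive norms then differ by a factor of at most $G$, and
$$\ell(x_{t+1})\ge\ell(x_t)+\gamma\|x_t\|.\tag{15}$$
Since $\ell$ is $1$-Lipschitz, it follows that
$$\|x_t-x_{t'}\|\ge(\gamma/G)\|x_t\|\qquad(t'\ne t).\tag{16}$$

Fix a large integer $J$ and put $\theta=G^{-J}$. Choose $\rho_0$ so small that $\|\phi(x)-Kx\|$ and $\|\phi^J(x)-K^Jx\|$ are at most $\lambda^J\|x\|$ when $\|x\|\le\rho_0$. Let $\mathcal B_n$ be the closed ball of radius $\rho_n=\theta^n\rho_0$.

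A *passage* of an orbit segment is a maximal run of points in $\mathcal B_0$. Passages are nearly linear. By (15), a passage has at most $1+2/(\gamma\theta)$ points in each shell $\mathcal B_n\setminus\mathcal B_{n+1}$.

*Step 1: two deep passages.* We claim that, for some $n\ge1$, an orbit segment has two passages that meet $\mathcal B_{n+2}$ and avoids $\mathcal B_n$ between them.

Let $L$ be large. By (15), the orbit of a non-zero unstable vector in $\mathcal B_L$ leaves $\mathcal B_0$. It later returns to $\mathcal B_L$, since $\delta_0$ is the only invariant measure. So there is a segment $x_0,\dots,x_T$ that leaves $\mathcal B_0$ and meets $\mathcal B_L$ exactly at its two endpoints. Since $\phi$ is Lipschitz, $T\to\infty$ as $L\to\infty$.

For $n\le L$, let $k_n\ge2$ be the number of its passages that meet $\mathcal B_n$. If the claim fails, then
$$k_n\ge2k_{n+2}-1\ge\tfrac32k_{n+2}\qquad(1\le n\le L-2).$$
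Summing over shells, the segment has at most $2+C_\theta(2/3)^{n/2}T$ points in $\mathcal B_n$. Fix $n$ with $C_\theta(2/3)^{n/2}\le1/2$, and let $L\to\infty$. Any limit of the empirical measures of these segments is invariant and differs from $\delta_0$. This contradiction proves the claim.

*Step 2: closing the segment.* We build a cyclic sequence of non-zero points that follows $\phi$ except at certain points. At each exceptional point, the error will be at most $C(\theta+\lambda^J)$ times its distance to $0$ and to the other points of the cycle. Here $C$ does not depend on $J$.

Suppose first that the second passage starts inside $\mathcal B_{n+1}$. Let $y\notin\mathcal B_0$ be the preceding point, and let $b\in\mathcal B_{n+2}$ belong to the first passage. Follow the orbit from $b$ to $y$, and then return to $b$. The only error is at $y$, and it is at most $2\theta\rho_n$.

Let $x$ be $0$ or another point of this cycle. If $\phi(x)\notin\mathcal B_n$, then $\|x-y\|\ge\rho_n/(2G)$. Otherwise $x$ is $0$ or lies in the first passage, so $\|x\|\le G\rho_n\le\rho_0/2$ and $\|x-y\|\ge\rho_0/2$. This gives the required bound.

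Suppose next that the second passage starts outside $\mathcal B_{n+1}$, and put $\rho=\rho_{n+1}$. Let $a$ be its last point of norm greater than $\rho$ before it first enters $\mathcal B_{n+2}$. Let $b$ be the first point of norm greater than $\rho$ after a visit of the first passage to $\mathcal B_{n+2}$. Both norms lie in $(\rho,G\rho]$.

Because $\theta=G^{-J}$, the point $\phi^J(a)$ and the $J$th predecessor of $b$ have norm at most $\rho$. Our choice of $\rho_0$ then gives $\|a^u\|,\|b^s\|\le2\lambda^J\rho$. Put
$$q_j=K^ja^s+K^{j-J}b^u\qquad(0\le j\le J).$$
Then $q_{j+1}=Kq_j$ and $0<\|q_j\|\le2G\rho\le\rho_n/2$. Moreover, $q_0-a$ and $q_J-b$ are $O(\lambda^J\rho)$.

Use the cycle $b,\dots,a,q_1,\dots,q_{J-1}$. Its errors occur at the points $x\in\{a,q_1,\dots,q_{J-1}\}$, and each is $O(\lambda^J\|x\|)$. For large $J$, the second passage up to $a$, the points $q_1,\dots,q_{J-1}$, and the first passage from $b$ onwards form one nearly linear sequence. So (16) applies to these points. All other points of the cycle lie outside $\mathcal B_n$. The required bound follows again.

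Finally, correct each error with a smooth bump centred at its exceptional point, with radius half the distance from that point to $0$ and to the rest of the cycle. The bumps do not overlap, and their sum $v$ has $C^1$ norm $O(\theta+\lambda^J)$. Both $0$ and the cycle are periodic for $\phi+v$. Since $J$ is arbitrary, the lemma follows. ∎

### D.2. From optimality to dissipativity

**Lemma D.2.** *Suppose that $\Gamma_T\to0$, and that (C1) and (C2) hold with $S^*=\{s\}$. Then, for every $\kappa_0>0$, the reward $r-\kappa_0\operatorname{mis}$ satisfies (C4).*

*Proof.* With $h$ as in Appendix A, put
$$A(z)=r(z)-g^*+h(F(z))-h(m(z)).$$
This function is Lipschitz, is differentiable at $z^*$, and vanishes at every $\pi(m)$. We will show that for each $\gamma>0$ there is $L$ such that all finite chains satisfy
$$\sum\big[A(z_t)-\gamma|z_t-z^*|\big]\le L+L\sum|w_t|.\tag{17}$$

This is enough. Indeed, summing (4) gives
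$$\sum|z_t-z^*|\le C_3\Big(1+\sum\operatorname{mis}(z_t)+\sum|w_t|\Big).$$
Take $\gamma=\kappa_0/(2C_3)$ and telescope $h$. Lemma A.1 then applies to $f=r-\kappa_0\operatorname{mis}-g^*+\gamma|\cdot-z^*|$.

*Step 1: trajectories starting at $m^*$.* Every finite trajectory starting at $m^*$ has $\sum A\le0$. Otherwise, by (3), we could earn a fixed positive sum in a fixed number of steps from any configuration near $m^*$. Following $\pi$ brings us back near $m^*$ in bounded time and adds nothing to $\sum A$. Repeating this would give an average reward above $g^*$, contrary to $\Gamma_T\to0$.

For $z\in\mathcal X_\alpha$ near $z^*$, put $\zeta=z-\pi(m(z))$. Because $m^*$ is non-singular, $\pi(m')+\zeta$ is feasible for all $m'$ near $m^*$. Applying the previous paragraph to the single actions $z^*+\tau\zeta$ gives $DA(z^*)\zeta\le0$. Since also $DA(z^*)\Pi_s=0$,
$$A(z)=DA(z^*)\zeta+o(|z-z^*|)\le o(|z-z^*|).\tag{18}$$

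*Step 2: blocks.* We will choose a large integer $k$ and then a small $R>0$. Call a step of the chain *near* if $|z_t-z^*|\le R$, and *far* otherwise. Give near steps weight $-1$ and far steps weight $k$.

Scan the chain backwards. Open a block at a far step, close it when its total weight first returns to zero, and continue. At most one block, at the beginning of the chain, remains incomplete. This construction has three properties.

- Steps outside the blocks are near. By (18), their terms in (17) are non-positive when $R$ is small.
- In every block, a fraction at least $1/(k+1)$ of the steps are far.
- In every prefix of a complete block, read forwards, a fraction at most $1/(k+1)$ of the steps are far. In particular, the first $k$ steps are near.

*Step 3: long blocks and the incomplete block.* Put $\mu=\gamma R/(2k+2)$. Since $\Gamma_T\to0$, there is $n_1$ such that all trajectories of length $n_1$ have $\sum A\le\mu n_1$. By (3), every chain of that length is within $C\sum|w_t|$ of a trajectory.

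Cutting into pieces of length $n_1$ shows that any chain of length $n$ has $\sum A\le\mu n+C'+C'\sum|w_t|$. A block of length $n$ has $\gamma\sum|z_t-z^*|\ge2\mu n$. It therefore contributes at most
$$-\mu n+C'+C'\sum|w_t|$$
to the left side of (17). This settles the incomplete block and all blocks of length at least $n_0=C'/\mu$.

*Step 4: short complete blocks.* Consider a complete block of length less than $n_0$, indexed from $0$. If its total jump exceeds a fixed positive threshold, its contribution is at most $L\sum|w_t|$ for $L$ large. We may therefore assume that its jumps are as small as we wish.

We shadow the block by a trajectory $(z'_t)$ starting at $m^*$. Write $m_t$ and $m'_t$ for the two configurations. At a near step, play $z'_t=\pi(m_t')+z_t-\pi(m_t)$. At a far step, use (3). The errors $e_t=\|m_t'-m_t\|$ satisfy $e_0\le CR$ and
$$e_{t+1}\le\lambda_0e_t+\|w_t\|\quad\text{(near)},\qquad e_{t+1}\le Ge_t+\|w_t\|\quad\text{(far)},$$
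for some $G\ge1$. The first bound and the feasibility of $z_t'$ hold as long as $e_t=O(R)$ and $R$ is small.

Fix $\theta\in(\lambda_0,1)$, and take $k$ so large that $\lambda_0^kG\le\theta^{k+1}$. By the prefix property and induction, $e_t\le CR\theta^t$ when the jumps are small enough. Here $C$ does not depend on $k$ or $R$.

At a near step, $z_t$ and $z'_t$ have the same $\zeta$, so (18) gives $|A(z_t)-A(z_t')|=o(|z_t-z^*|+e_t)$. At a far step, we have $t\ge k$ and $|A(z_t)-A(z_t')|\le CR\theta^t$. The block contains a far step, so $\sum|z_t-z^*|>R$. Consequently,
$$\sum A(z_t)\le\sum A(z_t')+\big(C\theta^k+o(1)\big)\sum|z_t-z^*|,$$
where $o(1)\to0$ as $R\to0$, uniformly in the length of the block.

The first sum on the right is non-positive by Step 1. Choose $k$ and then $R$ so that the coefficient of the second is at most $\gamma$. The contribution of the block is then non-positive, which proves (17). ∎

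### D.3. Conclusion of the proof

Let $\mathcal G\subset\mathcal M$ be the set of models for which $\pi^\circ$ is robustly exponentially optimal. It is open, because a small perturbation of a nearby model is a small perturbation of the original one.

The sequence $T\Gamma_T$ is subadditive, so $\Gamma_T\to\inf_T\Gamma_T$. By compactness, each $\Gamma_T$ is upper semicontinuous in the model. Hence $\mathcal O=\{\inf_T\Gamma_T=0\}$ is a $G_\delta$ set. By (10), it contains every model for which $\pi^\circ$ is asymptotically optimal. For a model in $\mathcal O$, all invariant measures of $\phi$ have the same mean reward.

It suffices to show that $\mathcal O\setminus\mathcal G$ is nowhere dense. Suppose instead that it is dense in a non-empty open set $\mathcal U$. Since $\mathcal G$ is open, $\mathcal U\cap\mathcal G=\emptyset$.

*No model in $\mathcal U$ has two periodic orbits.* Any finite family of periodic orbits can be made persistent by an arbitrarily small perturbation, as follows. Their points are interior to $\Delta$. Move them slightly off the zone boundaries, and restore periodicity with bumps of fixed radius. Then adjust the derivatives at these points so that the derivative around each orbit is invertible and has no eigenvalue of modulus one. By the implicit function theorem, the orbits now persist in a $C^1$ neighbourhood.

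If there were two orbits, a further small change of $r$ would give them different mean rewards. An open subset of $\mathcal U$ would then miss $\mathcal O$, which is impossible.

Apply the same perturbation to a fixed point, and shrink $\mathcal U$. Every model in $\mathcal U$ now has a unique fixed point. It is non-singular, and the derivative of $\phi$ there is invertible with no eigenvalue of modulus one.

*Some model in $\mathcal O\cap\mathcal U$ has a single invariant measure.* Let $f$ range over the functions $m_1,\dots,m_d$ and $\sum_im_i^2$, and take $\delta>0$ small. The set $\mathcal O$ is a dense $G_\delta$ in $\mathcal U$. By Baire's theorem, there is $(P,r)\in\mathcal O\cap\mathcal U$ such that $(P,r+\delta f\circ m)\in\mathcal O$ for all these $f$. Every invariant measure of $\phi$ then integrates each $f$ to $f(m^*)$. It thus has mean $m^*$ and variance zero, and equals $\delta_{m^*}$.

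For this model, $D\phi(m^*)$ has spectral radius less than one, since otherwise Lemma D.1 would produce a model in $\mathcal U$ with two periodic orbits. Every orbit comes arbitrarily close to $m^*$, and therefore converges to it. So (C1) and (C2) hold.

By Lemmas D.2 and A.2, the model $(P,r-\kappa_0\operatorname{mis})$ satisfies (C1)–(C4) for every $\kappa_0>0$. By Theorem 3.1, it belongs to $\mathcal G$. For small $\kappa_0$ it also belongs to $\mathcal U$, a contradiction. ∎
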